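# On Recovering Nearly M^{3/2} Random Frequencies From M Samples of Unknown Mixtures in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Multichannel spectral estimation and direction finding under multipath are multiple measurement vector (MMV) problems in which the channels are unknown mixtures of sparse sources. Standard MMV guarantees, including those that model the mixing, require fewer frequencies than samples. This paper shows that the mixing structure allows polynomially more. We observe $M$ consecutive noiseless samples of $L$ mixtures of $L$ independent sources, with an arbitrary invertible mixing matrix. Each source has a Poisson number of uniformly distributed frequencies, with mean $r$, and Gaussian amplitudes. We give a polynomial-time algorithm that, with high probability, recovers every source up to scale and to any precision. It requires $Lr\le M^{3/2}/\mathrm{polylog}\,M$, with $L,r\le M/\mathrm{polylog}\,M$ and $r\ge\mathrm{polylog}\,M$. It still finds the sparse sources when any number of the others are white noise. For this wider problem we prove that, once $Lr$ exceeds $M^{3/2}$ by polylogarithmic factors, low-degree polynomials cannot even detect one sparse source, for any $M\ge L$ integer sampling times. The sources remain identifiable up to order $M^2$ frequencies.

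**INDEX TERMS** Multiple measurement vectors, harmonic retrieval, coherent multipath, blind source separation, low-degree polynomials.

## I. INTRODUCTION

In the MMV problem, a row-sparse matrix $X$ is recovered from $Y=\Phi X$, where $\Phi$ has $M$ rows. Fouladi and Balasingham [1], following [2], observed that the columns of $X$ are often mixtures of $L$ much sparser sources:

$$Y=\Phi SA. \tag{1}$$

Their applications are heart rate estimation and direction finding, so $\Phi$ is a Fourier dictionary. In a uniform linear array (ULA), for example, a column of $S$ lists the paths of one transmitter, and the corresponding row of $A$ is its waveform.

If $A$ is known, each source can be recovered separately, and $M$ only has to grow with the sparsity $r$ of one source. If $A$ is unknown, the uniqueness condition in [1], [2] is

$$\max_i r_i+\sum_{j=1}^L r_j<\operatorname{Spark}(\Phi)\le M+1,$$

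where $r_j$ is the sparsity of source $j$. The recovery theorems in [1] likewise involve the union of the supports, unless an accurate estimate of $A$ is supplied. They leave open whether dependency lets an efficient algorithm recover many more frequencies than there are samples.

### A. SPECTRAL ESTIMATION APPROACH

Subspace methods such as ESPRIT [3], the classical uniqueness theory [4], and atomic norm methods [5] all treat fewer than $M$ frequencies. Nested arrays resolve more, but need uncorrelated paths, a nonuniform array and many snapshots [6]. Cumulant methods resolve more coherent paths than sensors, but need independent non-Gaussian waveforms and many snapshots [7].

De Lathauwer [8] treated (1) for exponential sources as a block term decomposition of Hankel matrices. Generic uniqueness for such factorizations is studied in [9]. The algebraic method of [10] finds rank-$r$ matrices in a subspace, in time exponential in $r$.

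### B. SOURCE SEPARATION APPROACH

Separating sources in a domain where they are sparse is an old idea [11], and leads to dictionary learning. The linear programs of [12] need only about $L$ samples [13], but allow only about $\sqrt L$ active sources per sample. Fourth-order methods allow denser sources, and the analysis in [14] uses about $L^2$ samples.

Applied to the filter outputs used below, the first condition would reach $M^{3/2}$ frequencies only when $L$ is close to $M$, and the second only when $r$ is. For $L=r$ they stop at $M^{4/3}$ and $M$, respectively. For a single sparse vector in a Gaussian subspace, the threshold for efficient methods is studied in [15], [16].

### C. CONTRIBUTION

We study noiseless samples of independent random sources with a common expected sparsity $r$, as defined in Section II. Up to logarithmic factors, Theorem 1 gives exact off-grid recovery in polynomial time from

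$$M\approx L+r+(Lr)^{2/3}$$

consecutive samples, provided $r$ is at least polylogarithmic. Nothing is assumed about $A$ except invertibility. Thus a ULA resolves nearly $M^{3/2}$ coherent paths from $L$ snapshots, even with Gaussian waveforms. We know of no earlier polynomial-time guarantee with $Lr\gg M$ for this model when $r$ grows and $A$ is arbitrary.

Theorem 2 shows that about $L+3r$ samples identify the sources. Theorem 3 shows that, in the presence of white interfering sources, the exponent $3/2$ is a barrier for low-degree polynomials on every integer array.

The central step is an iteration on matrices. It starts from the outer product of one filter output and converges to the diagonal of that outer product in the unknown source basis. Cumulant matrices go back to [17], and reweighting a covariance by one sample appears in [18]. We also borrow filters with small leakage [19], an $\ell_1$ step in the style of [12], and a Newton step for structured low-rank matrices [20]. Theorem 3 adapts the low-degree calculation of [16].

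Section II gives the model and Section III the algorithm. Sections IV and V state the guarantee and the limits. The proofs are in the appendices.

*Notations:*

- $e(x)=e^{2\pi ix}$, $\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|$ is the Euclidean or operator norm.
- $\operatorname{dg}G$ is the vector of diagonal entries of $G$. The largest modulus of an entry is $\|G\|_{\max}$, and the largest norm of a row or column is $\|G\|_{rc}$.
- When a source $\ell$ is fixed, $u_-$ is $u$ without its $\ell$th entry.
- An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $M^{-\omega(1)}$.
- $\xi\lesssim b$ means $|\xi|\le b\log^CM$ w.o.p., for an absolute constant $C$. For deterministic quantities, $a\approx b$ means $a\lesssim b$ and $b\lesssim a$.
- $\Xi$ denotes a quantity of the form $\exp(C\log^4M)$, where the absolute constant $C$ may change from line to line.

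## II. PROBLEM FORMULATION

The dictionary has one column $\phi(\omega)=(e(\omega t))_{t=0}^{M-1}$ for every $\omega\in\mathbb T$. Source $\ell$ is a random measure $\mu_\ell$ on $\mathbb T$, with samples $f_\ell=\int\phi\,d\mu_\ell$. Model (1) becomes

$$Y=FA,\qquad F=[f_1,\dots,f_L]\in\mathbb C^{M\times L},$$

where $A\in\mathbb C^{L\times L}$ is invertible and unknown.

*Definition 1:* A source is **sparse** if $\mu_\ell=\sum_{i=1}^{R_\ell}c_{\ell i}\delta_{\omega_{\ell i}}$, where the frequencies form a Poisson process of intensity $r$ on $\mathbb T$ and the amplitudes are independent $\mathcal{CN}(0,1/r)$. It is **diffuse** if $\mu_\ell$ is complex white noise, so that $f_\ell\sim\mathcal{CN}(0,I)$.

The sources are independent, and each is sparse or diffuse. The set $\mathcal S$ of sparse sources is unknown. The case $\mathcal S=\{1,\dots,L\}$ is an off-grid counterpart of the random model simulated in [1].

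*Remark 1:* The order and scale of the sources cannot be determined. If all sources are sparse, recovering them up to order and scale determines the corresponding $A=F^+Y$, and hence $X=SA$.

## III. ALGORITHM

### A. FILTER BANK

Put $q=\lceil\log^5M\rceil$, $m=\lfloor M/(2q)\rfloor$ and $m'=q(m-1)+1$. Define

$$D(\omega)=\frac1m\sum_{t=0}^{m-1}e(\omega t),\qquad H=D^{2q}.$$

Divide $\mathbb T$ into $n_0=\lfloor m/2\rfloor$ equal cells $I_j$ with centers $\xi_j=j/n_0$. Since $|D(\omega)|\le1/(2m|\omega|)$,

$$|D(\omega-\xi_j)|\le\tfrac12\qquad(\omega\notin I_j). \tag{2}$$

Let $h_j\in\mathbb C^{m'}$ be the coefficient vector of $D(\cdot-\xi_j)^q$. Then $\|h_j\|\le1$. For $f\in\mathbb C^M$, let $\mathcal H(f)=(f(s+t))_{0\le s,t<m'}$ be its Hankel matrix. We have

$$h_j^T\mathcal H(f_\ell)h_j=\int H(\omega-\xi_j)\,d\mu_\ell(\omega).$$

Set

$$\sigma^2=\int_{I_0}|H|^2,\qquad \kappa=\frac{2}{r\sigma^4}\int_{I_0}|H|^4 .$$

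The output $y_j\in\mathbb C^L$ of cell $j$ is obtained by applying $f\mapsto\sigma^{-1}h_j^T\mathcal H(f)h_j$ to each column of $Y$.

The remaining parameters are $T=\lceil\log_2M\rceil+1$, the batch size $n=\lfloor n_0/(2T+4)\rfloor$, and

$$\theta=\frac rM,\qquad k=1+L\theta,\qquad \epsilon^2=\theta+\frac{k^2+k/\theta}{n},\qquad\tau=\sqrt\epsilon. \tag{3}$$

Up to logarithmic factors, at most $k$ sparse sources are active in a cell.

### B. CUMULANT ITERATION

Given $n$ pairs of vectors $(z_i,z_i')$ and a matrix $G$, define

$$\mathcal C(G)=\frac1{\kappa n}\sum_{i=1}^n\Big[(z_i^*Gz_i-z_i'^*Gz_i')\,z_iz_i^*-(z_i^*Gz_i')\,z_iz_i'^*\Big]. \tag{4}$$

In the source basis, the mean of $\mathcal C$ keeps the diagonal entries indexed by $\mathcal S$ and erases everything else. One application can be dominated by sampling noise. However, that noise is mostly off the diagonal, and an application with new data shrinks its effect by a factor of about $\epsilon$. The term $k^2/n\approx L^2r^2/M^3$ in $\epsilon^2$, for $Lr\ge M$, is the origin of the exponent $3/2$. Table 1 gives the full procedure.

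**TABLE 1.** Recovery of the sparse sources.

Input: $Y$, $r$, and a precision $\delta$.

1) Compute the $y_j$. Form $2T+4$ disjoint batches of $n$ cells.
2) Using the first batch, choose $W$ with $W(\frac1n\sum y_jy_j^*)W^*=I$. Set $z_j=Wy_j$ and $\hat Y=YW^T$.
3) For each *seed* $z$ in the second batch, set $G_0=\theta zz^*$ and $G_{s+1}=\mathcal C(G_s)$ for $0\le s<T$. Each $s$ uses two new batches, shared by all seeds.
4) Let $w_0$ be the top left singular vector of $G_T$. Its *gap* is the difference of the two largest singular values. Its *score* is $\frac1{\kappa n}\sum|w_0^*z_j|^4$ over the next batch. Keep the vectors with gap at least $\tau$ and score at least $1-\tau$. Of these, retain a maximal set whose pairwise inner products have modulus below $1/2$.
5) For each retained $w_0$, minimize $\sum|w^*z_j|$ over the last batch, subject to $w^*w_0=1$, to accuracy $4^{-q}$.
6) Let $R$ be the number of singular values of $\mathcal H(\hat Y\bar w)$ above $2^{-q}$. Repeat the following $\lceil\log_2(q+\log_2(1/\delta))\rceil$ times. Let $P$ project onto the orthogonal complement of the top $R$ left singular vectors of $\mathcal H(\hat Y\bar w)$. Replace $w$ by the minimizer of $\|P\mathcal H(\hat Y\bar w')P^T\|_F$ subject to $w'^*w_0=1$.
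7) Return $R$ frequencies by ESPRIT on $\mathcal H(\hat Y\bar w)$, and their amplitudes by least squares.

We count arithmetic operations on exact data, and treat singular value and eigenvalue decompositions as polynomial-time operations. The cost is then polynomial in $M$ and $\log(1/\delta)$.

## IV. RECOVERY GUARANTEE

***Theorem 1:*** *There is an absolute constant $C_0$ with the following property. Let the sources be as in Section II, with any set $\mathcal S$, and suppose that*

$$r\ge\log^{C_0}M,\qquad\max\{L,r\}\le\frac M{\log^{C_0}M},\qquad Lr\le\frac{M^{3/2}}{\log^{C_0}M}. \tag{5}$$

*Then w.o.p., simultaneously for all invertible $A$ and all $\delta\in(0,1)$, Table 1 returns one list for each sparse source and no other list. The list for source $\ell$ has exactly $R_\ell$ entries. It gives every frequency within $\delta$, and the normalized amplitude vector within $\delta$ up to a common phase.*

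*Proof:* See Appendix F. □

Under (5), we have $\epsilon\le\log^{-C_1}M$ for any prescribed $C_1$, once $C_0$ is large enough. The exponents hidden in $\lesssim$ do not depend on $C_0$. We can therefore assume that $\epsilon^{1/4}$ is smaller than the reciprocal of every logarithmic factor below.

The proof compares the algorithm with an *ideal run*, in which the $y_j$ are replaced by vectors $x_j$ with entries

$$x_{j\ell}=\sigma^{-1}\int_{I_j}H(\omega-\xi_j)\,d\mu_\ell(\omega).$$

These vectors are independent and identically distributed, and their entries are independent. Let $\Gamma$ be the inverse of $\frac1n\sum x_jx_j^*$ over the first batch. The ideal run uses $W=\Gamma^{1/2}$. For a matrix $G$, put

$$\rho(G)=\|G\|_F+\theta^{-1/2}\big(\|\operatorname{dg}G\|+\|G\|_{rc}\big)+\theta^{-1}\|G\|_{\max}.$$

***Lemma 1:*** *Let $x,x'$ be independent copies of $x_j$. The entries of $x$ are circularly symmetric, with $\mathbb E|x_\ell|^2=1$ and $\mathbb E|x_\ell|^4=2+\kappa1_{\ell\in\mathcal S}$, and $\kappa\approx1/\theta$. For fixed $u$ and $G$,*

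$$\|x\|^2\lesssim k/\theta,\qquad|u^*x|\lesssim\|u\|+\theta^{-1/2}\|u\|_\infty,$$

$$|x^*Gx-\operatorname{Tr}G|+|x^*Gx'|\lesssim\rho(G).$$

*Moreover, $\|\Gamma-I\|\lesssim\epsilon$.*

*Proof:* See Appendix A. □

The next lemma is the main step.

***Lemma 2:*** *In the ideal run, every seed $z=\Gamma^{1/2}x$ satisfies*

$$\big\|G_T-\theta\operatorname{diag}\big(|x_\ell|^21_{\ell\in\mathcal S}\big)\big\|\lesssim\epsilon .$$

*Proof:* See Appendix B. □

***Lemma 3:*** *In the ideal run, the following hold w.o.p.*

1) *For every $\ell\in\mathcal S$, some seed gives gap at least $2\tau$, score at least $1-\tau/2$, and $\|(w_0)_-\|\le\tau$.*
2) *Every seed with gap at least $\tau/2$ and score at least $1-2\tau$ gives $\|(w_0)_-\|\le2\sqrt\tau$ for some $\ell\in\mathcal S$.*

*Proof:* See Appendix C. □

The last two lemmas turn an approximate demixing vector into an exact one. Put $\mathcal H_u=\mathcal H(F\bar u)$.

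***Lemma 4:*** *Fix $\ell\in\mathcal S$. Let $\nu$ be independent of the last batch, with $1/2\le|\nu_\ell|\le2$ and $\|\nu_-\|\le3\sqrt\tau$. Put $\alpha=\sum_j|x_{j\ell}/\nu_\ell|$, where sums run over the last batch. Then w.o.p.*

$$\sum_j|u^*x_j|\ge\alpha|u^*\nu|+\|u_-\|\qquad\text{for all }u. \tag{6}$$

*Proof:* See Appendix D. □

***Lemma 5:*** *W.o.p., the following holds for all $\ell\in\mathcal S$ and all $\nu$ with $1/2\le|\nu_\ell|\le2$ and $\|\nu_-\|\le|\nu_\ell|$. Suppose that $u^*\nu=1$ and $\eta=\|u_-\|\le3^{-q}$. Then:*

1) *$\mathcal H_u$ has exactly $R_\ell$ singular values above $2^{-q}$.*
2) *With $P$ formed from $\mathcal H_u$ as in Step 6, the minimizer $u'$ of $\|P\mathcal H_{u'}P^T\|_F$ subject to $u'^*\nu=1$ satisfies $\|u'_-\|\le\Xi\eta^2$.*
3) *Step 7 applied to $\mathcal H_u$ has error at most $\Xi\eta$.*

*Proof:* See Appendix E. □

## V. LIMITS OF RECOVERY

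Without a restriction on running time, far fewer samples suffice. The next statement is a generic uniqueness result of the kind developed in [9]. We include it for comparison.

***Theorem 2:*** *Condition on the numbers $R_\ell$. Suppose that an integer $R\ge1$ satisfies $2R/3+1<R_\ell\le R$ for all $\ell\in\mathcal S$, and that $M\ge L+3R$. Almost surely, every vector in the column space of $Y$ that combines at most $R$ dictionary columns is zero or a multiple of one sparse source.*

*Proof:* See Appendix G. □

For $r\ge\log^2M$, one can take $R=\lceil1.1r\rceil$ w.o.p. Hence order $M^2$ frequencies are identifiable. The next theorem indicates that efficient methods stop at $M^{3/2}$ when diffuse sources are present.

***Theorem 3:*** *Sample at any $M\ge L$ distinct integers, and let $A$ be an independent Haar unitary matrix. Under $\mathbb P_0$ all sources are diffuse. Under $\mathbb P_1$ one is sparse and the rest are diffuse. Put $\zeta=M^{3/2}/(Lr)$. If $d\ge1$ and $d^3\zeta\le1$, then every real polynomial $Q$ of degree at most $d$ in the real and imaginary parts of $Y$ satisfies*

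$$|\mathbb E_1Q-\mathbb E_0Q|\le d^3\zeta\,\sqrt{\operatorname{Var}_0Q}.$$

*Proof:* See Appendix H. □

Under (5), Theorem 1 distinguishes these hypotheses on a ULA in polynomial time. The two results therefore meet, up to logarithmic factors, at $Lr=M^{3/2}$.

*Remark 2:* Failure of polynomials of polylogarithmic degree is standard evidence of computational hardness [21], but it is not a proof against all algorithms. Theorem 3 also uses diffuse sources. We do not prove a lower bound for the subcase in which every source is sparse.

## VI. CONCLUSION

For independent random sources of common expected sparsity, an unknown mixing structure raises the number of efficiently recoverable frequencies from fewer than $M$ to nearly $M^{3/2}$. With diffuse interference, no integer array improves the exponent for low-degree tests. The results are asymptotic and noiseless, and the power of the logarithm in (5) is large and has not been optimized. Noise, unequal sparsities and deterministic frequencies remain open.

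## APPENDIX A
## PROOF OF LEMMA 1

We use the matrix Bernstein inequality [22]. Let $Z_i$ be independent centered $d_1\times d_2$ matrices with $\|Z_i\|\le b$. Suppose that $\sum\mathbb EZ_iZ_i^*$ and $\sum\mathbb EZ_i^*Z_i$ have norm at most $V^2$. Then

$$\mathbb P\Big(\Big\|\sum Z_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2V^2+2bt/3}\Big).$$

In polynomial dimensions, the sum is thus $\lesssim V+b$. When we only know $\|Z_i\|\lesssim b$, we restrict each summand to its w.o.p. event, recenter it, and compute $V$ on that event. Every summand below has second moment at most $M^Cb^2$, so restriction changes its mean by $M^{-\omega(1)}b$.

We have $|H|\le1$, $H(0)=1$ and $|H'|\le2\pi M$. Hence $|H|\ge1/2$ on the *core* $|\omega|\le1/(4\pi M)$. Since $n_0\approx M$, both $\sigma^2$ and $\int_{I_0}|H|^4$ are $\approx1/M$. This gives $\kappa\approx1/\theta$.

A diffuse entry is $\mathcal{CN}(0,1)$. Given the frequencies, a sparse entry is $\mathcal{CN}(0,v)$, where

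$$v=\frac1{r\sigma^2}\sum_{\omega_{\ell i}\in I_j}|H(\omega_{\ell i}-\xi_j)|^2 .$$

The mean and variance formulas for Poisson sums give $\mathbb Ev=1$ and $2\operatorname{Var}v=\kappa$. This proves the moment identities. The number of terms is Poisson with mean $r/n_0\le1$, and is at most $\log^2M$ w.o.p. Thus $|x_\ell|^2\lesssim1/\theta$ for both types of source.

Bernstein's inequality now gives the bounds on $\|x\|^2$ and $u^*x$. It also gives

$$\|Gx'\|\lesssim\|G\|_F+\theta^{-1/2}\|G\|_{rc},\qquad\|Gx'\|_\infty\lesssim\|G\|_{rc}+\theta^{-1/2}\|G\|_{\max},$$

$$\Big|\sum_\ell G_{\ell\ell}(|x_\ell|^2-1)\Big|\lesssim\theta^{-1/2}\|\operatorname{dg}G\|+\theta^{-1}\|G\|_{\max}.$$

Conditioning on $x'$ and taking $u=Gx'$ yields $|x^*Gx'|\lesssim\rho(G)$.

For $G$ with zero diagonal, the decoupling theorem [23] states that $\mathbb P(|x^*Gx|\ge t)\le C\,\mathbb P(C|x^*Gx'|\ge t)$. This bounds the off-diagonal part of $x^*Gx$.

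Finally, apply Bernstein's inequality to $x_jx_j^*$, with $b=k/\theta$ and $V^2\lesssim nk/\theta$. It gives $\|\Gamma^{-1}-I\|\lesssim\sqrt{k/(\theta n)}\le\epsilon$.

## APPENDIX B
## PROOF OF LEMMA 2

**One step.** Let $\mathcal C_x$ denote (4) formed with the vectors $x_j$. Let $\operatorname{dg}_{\mathcal S}$ denote the diagonal with the entries outside $\mathcal S$ set to zero. Independence and circular symmetry give

$$\mathbb E[(x^*Jx)xx^*]=(\operatorname{Tr}J)I+J+\kappa\operatorname{diag}(\operatorname{dg}_{\mathcal S}J),\qquad\mathbb E[(x^*Jx')xx'^*]=J.$$

For $J$ independent of the current batches, it follows that

$$\mathcal C_x(J)=\operatorname{diag}(\operatorname{dg}_{\mathcal S}J)+N,\qquad\mathbb EN=0.$$

By Lemma 1, both scalar coefficients in (4) are $\lesssim\rho(J)$. Each summand therefore has norm $\lesssim\rho(J)k/\theta$, and its truncated second-moment matrices have norm $\lesssim\rho(J)^2k/\theta$.

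Now multiply a summand on the left and right by fixed vectors of norm at most 2, such as columns of $\Gamma$. The result is $\lesssim\rho(J)/\theta$, with truncated second moment $\lesssim\rho(J)^2/\theta$. Since $k/\theta\le n$, Bernstein's inequality gives

$$\|N\|\lesssim\rho(J)\sqrt{\theta k/n},\qquad\|\Gamma N\Gamma\|_{\max}\lesssim\rho(J)\sqrt{\theta/n}. \tag{7}$$

Define $b(\beta)=\theta^{-1/2}\|\beta\|+\theta^{-1}\|\beta\|_\infty$. Use $\|\cdot\|_F\le\sqrt L\|\cdot\|$, $\|\cdot\|_{rc}\le\|\cdot\|$ and $\|\operatorname{dg}\cdot\|\le\sqrt L\|\cdot\|_{\max}$. Then (7), (3) and $L\theta\le k$ imply

$$\rho(\Gamma N\Gamma)\lesssim\epsilon\rho(J),\qquad b(\operatorname{dg}\Gamma N\Gamma)\lesssim\rho(J)\sqrt{k/(\theta n)}. \tag{8}$$

Also, $\rho(\Gamma\operatorname{diag}(\beta)\Gamma)\le Cb(\beta)$ for every $\beta$, because $\|\Gamma\|\le2$.

**The recursion.** Put $J_s=\Gamma^{1/2}G_s\Gamma^{1/2}$, $\beta_s=\operatorname{dg}_{\mathcal S}J_s$ and $\rho_s=\rho(J_s)$. Then

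$$G_{s+1}=\Gamma^{1/2}\big(\operatorname{diag}\beta_s+N_s\big)\Gamma^{1/2},\qquad\beta_{s+1}=\Pi\beta_s+\operatorname{dg}_{\mathcal S}(\Gamma N_s\Gamma), \tag{9}$$

where $\Pi=(|\Gamma_{ab}|^2)_{a,b\in\mathcal S}$. The batches are new at each step, so $N_s$ satisfies (7) and (8) with $J=J_s$.

The matrix $\Pi-I$ is symmetric and has absolute row sums $\lesssim\epsilon$. Its operator norms on $\ell_2$ and $\ell_\infty$ are therefore $\lesssim\epsilon$.

Initially $J_0=pp^*$, where $p=\sqrt\theta\,\Gamma x$. The seed is independent of $\Gamma$, so Lemma 1 gives

$$\|p\|^2\lesssim k,\qquad\|p\|_\infty\lesssim1,\qquad\|p-\sqrt\theta x\|_\infty\lesssim\epsilon .$$

Put $\rho_*=\sqrt{k/\theta}+1/\theta$. For one fixed power $\Lambda$ of $\log M$, we obtain w.o.p. that $b(\beta_0)\le\Lambda\rho_*$, $\rho_0\le\Lambda(k+\rho_*)$, and

$$b(\beta_{s+1})\le(1+\Lambda\epsilon)b(\beta_s)+\Lambda\rho_s\sqrt{k/(\theta n)},$$

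$$\rho_{s+1}\le\Lambda b(\beta_s)+\Lambda\epsilon\rho_s .$$

Note that $(k+\rho_*)\sqrt{k/(\theta n)}\le2\epsilon\rho_*$. If $10T\Lambda^2\epsilon\le1$, induction gives

$$b(\beta_s)\le2\Lambda\rho_*,\qquad\rho_s\le4\Lambda^2\rho_*+2^{-s}\Lambda k\qquad(s\le T).$$

Indeed, each step increases the bound on $b$ by at most $10\Lambda^3\epsilon\rho_*$, and $\rho_{s+1}\le2\Lambda^2\rho_*+\rho_s/2$.

**The final error.** Since $(k+\rho_*)\sqrt{\theta/n}\le3\epsilon$, (7) and (9) give

$$\|\beta_{s+1}-\beta_s\|_\infty\lesssim\epsilon(1+\|\beta_s\|_\infty).$$

Summing over the $T$ steps shows that $\beta_{T-1}$ is within $\lesssim\epsilon$ of $(\theta|x_\ell|^21_{\ell\in\mathcal S})_\ell$ in $\ell_\infty$.

Also $\rho_{T-1}\lesssim\rho_*$, by the choice of $T$. Hence

$$\|N_{T-1}\|\lesssim\rho_*\sqrt{\theta k/n}=\frac{k+\sqrt{k/\theta}}{\sqrt n}\le2\epsilon .$$

Substitute these bounds in (9) and use $\|\Gamma-I\|\lesssim\epsilon$. A union bound over the seeds completes the proof.

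## APPENDIX C
## PROOF OF LEMMA 3

For a unit vector $w_0$ independent of the test batch, put $u=\Gamma^{1/2}w_0$. Then

$$\mathbb E|u^*x|^4=2\|u\|^4+\kappa\sum_{\ell\in\mathcal S}|u_\ell|^4 .$$

The variable $|u^*x|^4$ is $\lesssim\theta^{-2}$ and has truncated second moment $\lesssim\theta^{-3}$. By Bernstein's inequality,

$$\Big|\mathrm{score}-\sum_{\ell\in\mathcal S}|(w_0)_\ell|^4\Big|\lesssim\epsilon. \tag{10}$$

A score of at least $1-2\tau$ therefore forces $|(w_0)_\ell|^2\ge1-3\tau$ for some $\ell\in\mathcal S$. This proves 2).

For 1), fix $\ell\in\mathcal S$. Let $Z$ be the largest $|x_{\ell'}|^2$ over the other sparse sources, or zero if there are none. By symmetry,

$$\mathbb P(|x_\ell|^2>Z)=\frac{1-e^{-|\mathcal S|r/n_0}}{|\mathcal S|}\ge\frac\theta{2k}.$$

Let $v$ be the conditional variance of $x_\ell$, and put $v_0=1/(4r\sigma^2)\approx1/\theta$. A frequency in the core of the cell ensures $v\ge v_0$. Thus $\mathbb P(v\ge v_0\mid v>0)\ge\log^{-C}M$.

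Given $v$, the variable $|x_\ell|^2$ is exponential with mean $v$, and $\mathbb P(|x_\ell|^2>Z\mid v)$ increases with $v$. Memorylessness and this monotonicity give

$$\mathbb P(|x_\ell|^2>Z+v_0)\ge e^{-1}\,\mathbb P(v\ge v_0\mid v>0)\,\mathbb P(|x_\ell|^2>Z).$$

Since $n\theta/k\ge\epsilon^{-2}$, w.o.p. some seed has this property.

For that seed, the diagonal matrix in Lemma 2 has its largest entry at $\ell$, with gap at least $\theta v_0\approx1$. Singular vector perturbation gives $\|(w_0)_-\|\lesssim\epsilon$. Together with (10), this proves 1).

## APPENDIX D
## PROOF OF LEMMA 4

Condition on $\nu$ and on source $\ell$ in the last batch. Let $\mathcal O$ be the set of its occupied cells. We have $|\mathcal O|\lesssim n\theta$ and $\alpha\lesssim n\sqrt\theta$. Put

$$\Sigma=\sum_{j\notin\mathcal O}x_{j,-}x_{j,-}^*,$$

and let $\Sigma_j$ be this sum without term $j$. By the covariance bound in Appendix A, w.o.p.

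$$\Sigma\succeq\Sigma_j\succeq\tfrac n2I. \tag{11}$$

By homogeneity and continuity, it suffices to prove (6) when $u^*\nu=1$. In that case

$$u^*x_j=\frac{x_{j\ell}}{\nu_\ell}+u_-^*\Big(x_{j,-}-\nu_-\frac{x_{j\ell}}{\nu_\ell}\Big).$$

For $j\in\mathcal O$, let $s_j$ be the phase of $x_{j\ell}/\nu_\ell$. Using $|a|\ge\operatorname{Re}(\bar s_ja)$, we obtain

$$\sum_j|u^*x_j|\ge\alpha+\operatorname{Re}(u_-^*g)+\sum_{j\notin\mathcal O}|u_-^*x_{j,-}|, \tag{12}$$

where $g=\sum_{j\in\mathcal O}\bar s_jx_{j,-}-\alpha\nu_-$. Bernstein's inequality gives

$$\|g\|\lesssim\sqrt{nk}+n\sqrt{\theta\tau}\lesssim n\sqrt{\theta\tau}.$$

For $j\notin\mathcal O$, put $t_j=x_{j,-}^*\Sigma^{-1}g$. Then $g=\sum t_jx_{j,-}$. The vector $\Sigma_j^{-1}g$ is independent of $x_{j,-}$. The Sherman–Morrison formula and Lemma 1 give

$$|t_j|\le|x_{j,-}^*\Sigma_j^{-1}g|\lesssim\theta^{-1/2}\|g\|/n\lesssim\sqrt\tau .$$

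Hence $|t_j|\le1/2$ w.o.p., and the right side of (12) is at least

$$\alpha+\tfrac12\sum_{j\notin\mathcal O}|u_-^*x_{j,-}|\ge\alpha+\tfrac12\sqrt{n/2}\,\|u_-\|.$$

This proves (6).

## APPENDIX E
## PROOF OF LEMMA 5

**Conditioning.** Fix $\ell\in\mathcal S$, and write $\omega_i,c_i,R$ for its parameters. W.o.p., $1\le R\le2r$, all amplitudes have modulus in $[e^{-\log^2M},M]$, and all frequencies are at least $e^{-\log^2M}$ apart. Also, each $\omega_i$ has at most $3\log^2M$ *neighbors*, meaning other frequencies within $1/m$. These statements follow from union bounds.

Let $V=(e(t\omega_i))_{0\le t<m',\,i\le R}$, and consider

$$p_i(\omega)=D(\omega-\omega_i)^{q-1}\prod_{i'\text{ neighbor of }i}\frac{e(\omega)-e(\omega_{i'})}{e(\omega_i)-e(\omega_{i'})}.$$

This polynomial in $e(\omega)$ has degree at most $m'-2$ and is bounded by $\Xi$. It equals 1 at $\omega_i$, vanishes at the neighbors, and is at most $\Xi2^{-q}$ at the other frequencies.

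The coefficient vectors of the $p_i$ thus form a matrix $E$ with $\|E\|\le\Xi$ and $\|EV-I\|\le1/2$. Consequently $V$, with or without its last row, has smallest singular value at least $1/\Xi$.

Let $u_*$ be the multiple of the $\ell$th coordinate vector with $u_*^*\nu=1$. Then

$$\mathcal H_{u_*}=\nu_\ell^{-1}V\operatorname{diag}(c)V^T$$

has rank $R$, and its $R$th singular value is at least $1/\Xi$. Every feasible $u$ satisfies $\|u-u_*\|\le\sqrt2\|u_-\|$, so $\|\mathcal H_u-\mathcal H_{u_*}\|\le\Xi\eta$. This proves 1). It also gives $\|P-P_*\|\le\Xi\eta$, where $P_*=I-VV^+$.

**Transversality.** We claim that

$$\|P_*\mathcal H_uP_*^T\|\ge\tfrac12\sigma\|u_-\|\qquad\text{for all }u. \tag{13}$$

Since $P_*V=0$, we may take $u_\ell=0$. By (11), some cell $j$ containing none of the $\omega_i$ has $|u^*x_j|\ge\|u\|/\sqrt2$.

For this cell, (2) gives $\|h_j^TV\|\le\sqrt R\,2^{-q}$. Hence $\|h_j^T-h_j^TP_*\|\le\Xi2^{-q}$, and

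$$|h_j^T\mathcal H_uh_j|\le\|P_*\mathcal H_uP_*^T\|+\Xi2^{-q}\|u\|.$$

By the leakage bound (14) below, the left side is at least $\sigma|u^*x_j|-\Xi4^{-q}\|u\|$. This proves (13).

**Newton step.** We have

$$P\mathcal H_{u_*}P^T=(P-P_*)\mathcal H_{u_*}(P-P_*)^T,$$

which has Frobenius norm at most $\Xi\eta^2$. By minimality of $u'$, it follows that $\|P\mathcal H_{u'-u_*}P^T\|\le\Xi\eta^2$. By (13), the same norm is at least $(\sigma/2-\Xi\eta)\|u'_-\|$. Since $\sigma^2\approx1/M$, this proves 2).

**Frequencies.** Let $U$ contain the top $R$ left singular vectors. Let $U_1$ and $U_2$ be $U$ without its last and first row, respectively. ESPRIT takes the eigenvalues of $U_1^+U_2$.

At $u_*$, this matrix is similar to $\operatorname{diag}(e(\omega_i))$ through a matrix of condition number at most $\Xi$. At $u$, with a suitable choice of basis, it changes by at most $\Xi\eta$. The Bauer–Fike theorem and the separation of the frequencies place exactly one eigenvalue within $\Xi\eta$ of each $e(\omega_i)$. Since $\|V^+\|\le\Xi$, least squares gives the amplitudes within $\Xi\eta$. This proves 3).

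## APPENDIX F
## PROOF OF THEOREM 1

Let $\tilde x_j$ be the output of cell $j$ when $A=I$, so that $y_j=A^T\tilde x_j$. Given the frequencies, each entry of $\tilde x_j-x_j$ is Gaussian. By (2), its variance is at most $\sigma^{-2}16^{-q}$ for a diffuse source, and $\sigma^{-2}16^{-q}R_\ell/r$ for a sparse one. Thus w.o.p.

$$\max_j\|\tilde x_j-x_j\|\le M^24^{-q}. \tag{14}$$

Let $\tilde\Gamma$ be defined like $\Gamma$, using the $\tilde x_j$. Step 2 gives $WA^T=U\tilde\Gamma^{1/2}$ for some unitary $U$. All later steps commute with a unitary change of the coordinates of $z_j$. We may therefore take $U=I$, which removes $A$ from the analysis. Then $\hat Y\bar w=F\bar u$, where $u=\tilde\Gamma^{1/2}w$.

W.o.p., each application of (4) is a linear map of norm at most $M^C$. By (14), this map differs from its ideal version by at most $M^C4^{-q}$. The actual and ideal $G_T$ therefore differ by at most $M^{O(T)}4^{-q}\le\Xi4^{-q}$. When either gap is at least $\tau/2$, the two vectors $w_0$, up to phase, and their scores also differ by at most $\Xi4^{-q}$.

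Lemma 3 now shows that every vector kept in Step 4 is close to a sparse coordinate, and that every sparse coordinate occurs. Vectors near the same coordinate have inner product of modulus above $1/2$, and vectors near different coordinates do not. Exactly one vector per sparse source is retained.

Consider one such vector. The constraint in Step 5 is $u^*\tilde\nu=1$, with $\tilde\nu=\tilde\Gamma^{-1/2}w_0$. Its ideal counterpart $\nu$ is independent of the last batch, and $\|\tilde\nu-\nu\|\le\Xi4^{-q}$. Apply Lemma 4 to every ideal candidate covered by part 2) of Lemma 3, using a union bound.

The feasible multiple of the $\ell$th coordinate vector has actual cost at most $\alpha+\Xi4^{-q}$. By (6) and (14), every feasible $u$ has actual cost at least

$$\alpha+\|u_-\|-\Xi4^{-q}(1+\|u_-\|).$$

Step 5 therefore returns $\|u_-\|\le\Xi4^{-q}\le3^{-q}$.

Lemma 5 applies with $\tilde\nu$. It gives the correct number of frequencies, and after $i$ Newton steps it gives $\|u_-\|\le2^{-2^i}$. At the end of Step 6, this is at most $2^{-q}\delta$. The error in Step 7 is then at most $\Xi2^{-q}\delta\le\delta$. None of the events used depends on $A$ or $\delta$.

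## APPENDIX G
## PROOF OF THEOREM 2

Fix a nonempty set $\mathcal T$ of sources. Suppose that, with positive probability,

$$\sum_{\ell\in\mathcal T}w_\ell f_\ell=\sum_{i=1}^R\gamma_i\phi(\lambda_i),\qquad\text{with all }w_\ell\ne0. \tag{15}$$

Represent frequencies by points on the unit circle. The relation is then semialgebraic, and the source parameters have a density. On some open set of these parameters, $w,\gamma,\lambda$ can therefore be chosen as smooth functions.

Differentiate (15) with respect to the real part of an amplitude $c_{\ell i}$, where $\ell\in\mathcal T$. This shows that $\phi(\omega_{\ell i})$ lies in

$$\operatorname{span}\{\phi(\lambda_{i'}),\ \phi'(\lambda_{i'}),\ f_{\ell'}:\ i'\le R,\ \ell'\in\mathcal T\},$$

a space of dimension at most $2R+|\mathcal T|<M$. If $\mathcal T$ contained a diffuse source, differentiating in its entries would put all of $\mathbb C^M$ in this space. So all sources in $\mathcal T$ are sparse.

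Any $M$ distinct dictionary columns are independent. Hence $\sum_{\mathcal T}R_\ell\le2R+|\mathcal T|$, which forces $|\mathcal T|\le2$.

If $|\mathcal T|=2$, then (15) involves at most $3R\le M$ columns, so its two sides must have the same frequencies. The left side has more than $R$, which is a contradiction. Only a single sparse source is possible.

## APPENDIX H
## PROOF OF THEOREM 3

Write $a\cdot Y$ for the bilinear sum of entrywise products. The complex Hermite polynomials are defined by

$$\exp(a\cdot Y+b\cdot\bar Y-a\cdot b)=\sum_{\alpha,\beta}H_{\alpha\beta}(Y)\frac{a^\alpha b^\beta}{\alpha!\,\beta!}.$$

They are orthogonal under $\mathbb P_0$, with squared norms $\alpha!\beta!$. Let $\Psi(a,b)$ be the $\mathbb P_1$-expectation of the left side.

Give polynomials in $(a,b)$ the norm in which monomials are orthogonal and $\|a^\alpha b^\beta\|^2=\alpha!\beta!$. By Cauchy–Schwarz, it suffices to bound by $d^3\zeta$ the norm of the terms of $\Psi$ of degrees $1,\dots,d$.

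Let $u$ be the row of $A$ belonging to the sparse source, written as a column. The diffuse sources cancel their part of $a\cdot b$. The exponential formula for Poisson sums gives $\Psi(a,b)=\mathbb E_u\psi(au,b\bar u)$, where, for vectors $a,b\in\mathbb C^M$,

$$\psi(a,b)=\exp\Big(\sum_{s\ge2}\frac{r^{1-s}}{s!}B_s\Big),\qquad B_s=\int_{\mathbb T}(a\cdot\phi)^s(b\cdot\bar\phi)^s\,d\omega .$$

The term $s=1$ cancels because distinct integer sampling times give $B_1=a\cdot b$. Hence the nonconstant terms have bidegree $(p,p)$ with $p\ge2$. Denote them by $\Psi_p$ and $\psi_p$. For an independent copy $u'$ of $u$,

$$\|\Psi_p\|^2=\|\psi_p\|^2\,\mathbb E|u^*u'|^{2p}=\binom{L+p-1}{p}^{-1}\|\psi_p\|^2\le\frac{p!}{L^p}\|\psi_p\|^2. \tag{16}$$

The coefficient tensor of $B_s$ is $\int\phi^{\otimes s}\otimes\bar\phi^{\otimes s}$. Its squared Euclidean norm is

$$\iint|\phi(\omega)^*\phi(\omega')|^{2s}\,d\omega\,d\omega'\le M^{2s-1},$$

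because the inner product is at most $M$ and has mean square $M$.

A polynomial of bidegree $(p,p)$ has norm $p!$ times that of its symmetrized tensor, and symmetrization is a contraction. Thus, when $\sum s_i=p$,

$$\Big\|\prod_iB_{s_i}\Big\|\le p!\prod_iM^{s_i-1/2}.$$

Since $L\le M$ and $\zeta\le1$, every $s\ge2$ satisfies

$$r^{1-s}M^{s-1/2}L^{-s/2}=\zeta\big(\zeta\sqrt{L/M}\big)^{s-2}\le\zeta^{s/2}.$$

Expanding the exponential gives

$$L^{-p/2}\|\psi_p\|\le p!\,\zeta^{p/2}\,[t^p]\exp(e^t-1-t)\le3\,p!\,\zeta^{p/2}.$$

Together with (16), this yields

$$\sum_{2\le p\le d/2}\|\Psi_p\|^2\le9\sum_{2\le p\le d/2}(p!)^3\zeta^p\le9\sum_{p\ge2}\Big(\frac{d^3\zeta}8\Big)^p\le(d^3\zeta)^2 .$$

This completes the proof.
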